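# Non-ergodic differential games with a prescribed running cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alvarez and Bardi proved that a zero-sum differential game on a torus is ergodic if each player can steer his own state variables, Isaacs' condition holds, and the running cost depends only on the state and has a saddle point. We show that the saddle point cannot be dispensed with for any cost. For every continuous cost without one, we construct a smooth system that satisfies the other hypotheses and is not ergodic. If each player has at least two state variables, the system can be taken decoupled and driftless, with cubes as control sets. For systems of eikonal type with coupled speeds, we find the optimal fraction of the gap between min-max and max-min that can be produced, for every such cost, by a change of the initial state. It is 1 in total dimension at least three and 1/2 in dimension two.

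## Introduction

Two players move points $x\in X=\mathbb T^m$ and $y\in Y=\mathbb T^n$, where $\mathbb T=\mathbb R/\mathbb Z$, according to

$$\dot x=f_A(x,y,a,b),\qquad \dot y=f_B(x,y,a,b). \tag{1}$$

The first player chooses $a(\cdot)$ to minimize, and the second chooses $b(\cdot)$ to maximize, the average

$$J(T,a,b):=\frac1T\int_0^T l(x(t),y(t))\,dt$$

of a continuous running cost $l$. Following Alvarez and Bardi [1], the game is called *ergodic* if there is a constant $\lambda$ such that, for all initial states,

$$\inf_\alpha\sup_b\liminf_{T\to\infty}J(T,\alpha[b],b)=\sup_\beta\inf_a\limsup_{T\to\infty}J(T,a,\beta[a])=\lambda,$$

where $\alpha$ and $\beta$ range over nonanticipating strategies. Set

$$l_-:=\max_y\min_x l(x,y),\qquad l_+:=\min_x\max_y l(x,y).$$

Proposition 2.2 of [1] states that the game is ergodic if Isaacs' condition holds, $x$ is asymptotically controllable by the first player and $y$ by the second, and $l$ has a saddle point, that is, $l_-=l_+$. Saddle points are a severe restriction, so it is natural to look for a larger class of costs for which the same conclusion holds. We prove that not a single cost can be added to the class.

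Non-ergodic games of this type are known. In the basic example of Bardi [3], see also [2] and the related failures of homogenization in [4], the players have equal speeds and $l$ depends on $x-y$. Each player can then freeze the cost by copying the other. Cardaliaguet [5] analyzed the equation $w_t+H(Dw)=l$ on $\mathbb T^2$, and showed that the long-time average can be nonconstant when $H$ is resonant. Hochart [7] proved that if the players have disjoint dominions, then the game is non-ergodic for *some* cost. These results start from the dynamics and find costs adapted to it. Here the cost is given. It may be merely continuous, it need not have any symmetry, and $l_+-l_-$ may be arbitrarily small.

The main result, Theorem 3.1, concerns the decoupled systems

$$\dot x=F(x)a,\quad a\in[-1,1]^m,\qquad\qquad \dot y=G(y)b,\quad b\in[-1,1]^n, \tag{2}$$

where $F$ and $G$ are smooth fields of invertible matrices. Each player can move in every direction, stop, and retrace his path, and neither affects the motion of the other. For $m,n\ge2$ and every $l$ with $l_-<l_+$, we find a system (2) that is not ergodic.

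The second result, Theorem 4.1, covers all dimensions. It concerns the coupled systems

$$\dot x=g(x,y)a,\quad |a|\le1,\qquad\qquad \dot y=h(x,y)b,\quad |b|\le 1, \tag{3}$$

with $g,h$ positive and Lipschitz. For suitable smooth $g,h$, the long-run averages that the two players can secure from different initial states differ by almost $l_+-l_-$ if $m+n\ge3$, and by almost half of it if $m=n=1$. Both constants are optimal.

The difficulty with (2) is that a player can always move to the region where he is fastest, so a lasting advantage must be stored in the relative position of the players. We first show that every cost without a saddle point admits four speed profiles on curves that beat one another cyclically. We then arrange these profiles along a slow circular variable. As in [3], a player preserves the difference of the two slow variables by copying his opponent. A cohomological equation over an irrational rotation makes one value of this difference favourable to the first player and another favourable to the second.

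Section 1 contains the definitions and three lemmas about games on curves. Section 2 constructs the four profiles. Section 3 treats decoupled systems. Section 4 treats coupled systems and ends with the resulting characterization of saddle points.

## 1 Secured levels and games on tracks

The systems (2) and (3) satisfy Isaacs' condition. Hence the game with payoff $\int_0^Tl\,dt$ has a value $w(T,x,y)$, see [6]. For (2) it is the viscosity solution of

$$w_t+|F(x)^{\top}D_xw|_1-|G(y)^{\top}D_yw|_1=l(x,y),\qquad w(0,\cdot)=0 .$$

In both systems the velocities available to each player contain a fixed ball around the origin. So the controllability hypothesis of [1, Proposition 2.2] holds, by [1, Example 3]. Formula (26) of [1] and its symmetric counterpart, which do not use the saddle point, give

$$l_-\le\liminf_{T\to\infty}\frac{w(T,x,y)}T\le\limsup_{T\to\infty}\frac{w(T,x,y)}T\le l_+ . \tag{4}$$

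The first player *secures* the level $c$ from a set of states if there is a constant $C$ such that, from each state of the set, he has a strategy ensuring

$$\int_0^Tl\,dt\le cT+C\qquad\text{for all }T\ge 0\text{ and all controls of the opponent.}$$

For the second player the inequality is $\int_0^Tl\,dt\ge cT-C$.

Suppose that the first player secures $c_1$ from one state and the second secures $c_2>c_1$ from another. Then the game is not ergodic. Moreover, $\limsup w/T\le c_1$ at the first state and $\liminf w/T\ge c_2$ at the second, so the finite horizon values do not tend to a constant either. By (4), necessarily $c_1\ge l_-$ and $c_2\le l_+$.

In the rest of this section $l$ is a continuous function on a product of two compact metric spaces, and $|l|\le1$.

A *track* of a player is a continuous map from a compact interval or a circle into his space. Given tracks $\xi,\eta$, with domains $I,I'$, and a number $\gamma>0$, the game $(\xi,\eta,\gamma)$ is the following. The first player moves $p\in I$ with speed at most $\gamma$, the second moves $r\in I'$ with speed at most $1$, and the running cost is $l(\xi(p),\eta(r))$. Strategies are nonanticipating maps between trajectories. The first player *wins* if he secures a negative level from $I\times I'$. The second wins if he secures a positive level from $I\times I'$.

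We will use the following immediate facts.

- A winning strategy of the first player remains winning when $\gamma$ increases, and one of the second player when $\gamma$ decreases.
- A winning strategy remains winning under uniformly small changes of the tracks.
- Stretching $I$ and $I'$ by factors $k$ and $k'$ replaces $\gamma$ by $\gamma k/k'$, after a linear change of time.
- The first player wins if, for some $T,\delta>0$, he can ensure $\int_0^Tl\,dt\le-\delta$ from all positions.

The next three lemmas also hold with the players exchanged, $l$ replaced by $-l$, and $\gamma$ by $1/\gamma$.

**Lemma 1.1.** *Let $\delta,\rho>0$. Suppose that for every $r$ there is $p$ such that $l(\xi(p),\eta(r'))\le-2\delta$ whenever $|r'-r|\le\rho$. If $\gamma\ge2|I|/(\delta\rho)$, the first player secures $-\delta$ from all positions, with $C=2\rho$. In particular, he wins for all large $\gamma$ if $\max_r\min_p l(\xi(p),\eta(r))<0$.*

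*Proof.* At each multiple of $\rho$ he goes to the point $p$ associated with the current $r$, and stops there. The trip lasts at most $\delta\rho/2$. Hence each period of length $\rho$ costs at most $-2\delta\rho+\delta\rho$. □

In the next lemma the second player pays a toll each time he forces his opponent to move.

**Lemma 1.2.** *Let $I,I'$ be intervals, let $Z=[z_1,z_2]\subset I'$ have length $d>0$, and let $q>0$. Assume that*

(a) *there are $p_-,p_+\in I$ such that $l(\xi(p_-),\eta(r))<0$ for all $r\le z_2$, and $l(\xi(p_+),\eta(r))<0$ for all $r\ge z_1$;*

(b) *there is a nonempty closed set $P\subset I$ such that $l(\xi(p),\eta(r))\le-q$ on $P\times Z$.*

*Set*

$$E:=\int_I\max_r\, l(\xi(p),\eta(r))^+\,dp,\qquad D:=\max_{p\in I}\operatorname{dist}(p,P).$$

*Then the first player wins $(\xi,\eta,\gamma)$ whenever $\gamma\ge4(3E+D)/(qd)$.*

*Proof.* Choose $\delta\in(0,1]$ such that the costs in (a) are at most $-\delta$. Divide time into stages of alternating signs. A negative stage ends when $r$ reaches $z_2$, and a positive stage ends when $r$ reaches $z_1$. The initial stage is negative if $r(0)<z_2$, and positive otherwise. All later stages last at least $d$.

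In a stage of sign $\pm$ the first player runs at full speed to $p_\pm$ and rests there. In each stage but the initial one he makes one interruption. When $r$ first hits the midpoint of $Z$, he runs to the nearest point of $P$, which takes a time at most $D/\gamma\le d/2$. He waits there until a time $d/2$ has elapsed since the hit, and then heads for $p_\pm$ again. During the interruption $r$ stays in $Z$, and the stage cannot end before the interruption does.

A stage contains at most three monotone runs. Each lasts at most $|I|/\gamma$ and costs at most $E/\gamma$. Let $t_0$ be the time spent resting at $p_\pm$ outside the interruption. Then the stage lasts at most $t_0+M$, where $M:=3|I|/\gamma+d/2$. A completed stage other than the initial one contains an interruption, so it costs at most

$$\frac{3E}\gamma-q\Big(\frac d2-\frac D\gamma\Big)-\delta t_0\le-\frac{qd}4-\delta t_0\le-\delta'(t_0+M),\qquad \delta':=\min\Big\{\delta,\frac{qd}{4M}\Big\}.$$

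The initial stage and an unfinished stage each cost at most $2M-\delta't$, where $t$ is the time elapsed in that stage. Summing over the stages gives $\int_0^Tl\,dt\le-\delta'T+4M$. □

Suppose that $\eta$ is defined on an interval $I'$, and let $\pi$ be a path, parametrized by $[0,1]$, from the final point of $\eta$ to its initial point. We close $I'$ to a circle by adding an arc of length $R$, on which we extend $\eta$ by $r\mapsto\pi(r/R)$. The resulting track is denoted by $\eta^R$.

**Lemma 1.3.** *If the second player wins $(\xi,\eta,\gamma)$, then he wins $(\xi,\eta^R,\gamma)$ for every $R$. If the first player wins $(\xi,\eta,\gamma)$ and $\max_s\min_pl(\xi(p),\pi(s))<0$, then he wins $(\xi,\eta^R,\gamma)$ for all large $R$.*

*Proof.* For the first assertion, the second player moves to $I'$ and then uses his old strategy.

For the second assertion, choose $\delta,T>0$ such that the first player can ensure $\int_0^Tl\,dt\le-2\delta T$ from all positions, both in the original game and against an opponent who rests at any point of $\pi$. Let $R>4T$.

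If $\operatorname{dist}(r(0),I')>T$, he plays on $[0,T]$ as if the opponent rested at $r(0)$. Otherwise $r(t)$ stays within $2T$ of $I'$. Its nearest point in $I'$ then moves with speed at most $1$, and he plays against that point. In both cases the error in the running cost tends to $0$ uniformly as $R\to\infty$. So $\int_0^Tl\,dt\le-\delta T$ for large $R$. □

## 2 A cycle of four tracks

Let $L:[0,1]^2\to\mathbb R$ be continuous, with oscillation at most $1$. For closed intervals $U,V\subset[0,1]$ put

$$\nu(U):=\max_{v\in[0,1]}\min_{u\in U}L(u,v),\qquad \mu(V):=\min_{u\in[0,1]}\max_{v\in V}L(u,v).$$

Both depend continuously on the endpoints. Enlarging the interval can only decrease $\nu$ and increase $\mu$. We write $L_-:=\nu([0,1])$ and $L_+:=\mu([0,1])$.

**Proposition 2.1.** *Let $\Lambda\subset(L_-,L_+)$ be a nonempty open interval. There exist $c\in\Lambda$, nondecreasing tracks $\sigma_1,\sigma_2,\tau_1,\tau_2$ from intervals into $[0,1]$, and numbers $\gamma_{ij}>0$ with*

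$$\gamma_{11}\gamma_{22}<\gamma_{12}\gamma_{21}, \tag{5}$$

*such that, for the cost $L-c$, the game $(\sigma_i,\tau_j,\gamma_{ij})$ is won by the first player if $i=j$ and by the second if $i\ne j$. Moreover, either the ranges of both $\sigma_i$ satisfy $\nu<c$, or the ranges of both $\tau_j$ satisfy $\mu>c$.*

*Proof.* The statement is invariant under the reflections $u\mapsto1-u$ and $v\mapsto1-v$. It is also invariant under the exchange of the players, which inverts the speeds and requires relabelling one pair of tracks. We distinguish two cases.

**Case 1.** There are $c\in\Lambda$ and intervals $U,V$ such that

$$\max_V\min_UL<c<\min\{\nu(U),\mu(V)\}\qquad\text{or}\qquad\max\{\nu(U),\mu(V)\}<c<\min_U\max_VL .$$

By symmetry we assume the first alternative, and by continuity that $U,V$ have positive length. Let $\sigma_1$ and $\tau_1$ be the identity maps of $U$ and $V$. Let $\sigma_2=\tau_2$ be the identity of $[0,1]$.

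Lemma 1.1 provides $\gamma_{11}$, $\gamma_{22}$ and $\gamma_{21}$, because $\max_V\min_UL<c$, $L_-<c$ and $\mu(V)>c$, respectively. Since $\nu(U)>c$, the second player wins $(\sigma_1,\tau_2,\gamma)$ for *every* $\gamma$ by resting at a suitable point. We take $\gamma_{12}$ so large that (5) holds. The ranges of $\tau_1,\tau_2$ satisfy $\mu>c$.

**Case 2.** Case 1 does not occur. Since $\Lambda$ is open, for all $c\in\Lambda$ and all $U,V$ we have

$$\nu(U)>c,\ \ \mu(V)>c\quad\Longrightarrow\quad\exists\, v\in V:\ L(\cdot,v)>c\ \text{ on }U, \tag{6}$$

$$\nu(U)<c,\ \ \mu(V)<c\quad\Longrightarrow\quad\exists\, u\in U:\ L(u,\cdot)<c\ \text{ on }V. \tag{7}$$

*Step 1: choice of the level.* For each $c\in\Lambda$ choose a shortest interval $U_c$ with $\nu\le c$ and a shortest interval $V_c$ with $\mu\ge c$. Single points satisfy $\nu\ge L_+$ and $\mu\le L_-$. Hence both intervals have positive length, and $\nu(U_c)=\mu(V_c)=c$.

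Call $c$ *flat* if $L\equiv c$ on the boundary of $U_c\times V_c$. The rectangles of two different flat levels have disjoint boundaries, so they are nested if their interiors meet. But $U_c\times V_c\subset U_{c'}\times V_{c'}$ implies

$$c'=\nu(U_{c'})\le\nu(U_c)=c=\mu(V_c)\le\mu(V_{c'})=c'.$$

Thus the interiors are disjoint, and there are at most countably many flat levels.

Fix $c\in\Lambda$ that is not flat and is not the value of $\nu$ or $\mu$ on any interval with rational endpoints. Subtracting $c$ from $L$, we assume $c=0$ and $|L|\le1$. Write $U=U_c=[u_1,u_2]$ and $V=V_c=[v_1,v_2]$.

By a *neighbourhood* we mean a closed interval that is a neighbourhood relative to $[0,1]$. Between $U$ and any neighbourhood of it there is an interval with rational endpoints, and the same holds for $V$. Therefore:

- proper subintervals of $U$ have $\nu>0$, and neighbourhoods of $U$ have $\nu<0$;
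- proper subintervals of $V$ have $\mu<0$, and neighbourhoods of $V$ have $\mu>0$.

For $z\in(v_1,v_2)$, a *left cell of $V$ with end $z$* is a neighbourhood $[v',z]$ of $v_1$ with $\mu<0$. By continuity such cells exist, with $v'$ as close to $v_1$ as we wish. Right cells $[z,v'']$ are defined symmetrically. Cells of $U$ are defined in the same way, with the condition $\nu>0$. If a left and a right cell of $V$ intersect, their union is a neighbourhood of $V$, and likewise for $U$.

Since $0$ is not flat, by the symmetries we may assume that $L(u_1,\cdot)\not\equiv0$ on $V$. Choose $q>0$ and $Z=[z_1,z_2]\subset(v_1,v_2)$ of positive length such that $|L(u_1,\cdot)|\ge2q$ on $Z$. Fix a left cell $V_-=[v_1',z_2]$ and a right cell $V_+=[z_1,v_2']$, and let $V':=V_-\cup V_+$.

*Step 2: the sign of $L$ along two sides.* We claim that, possibly after reflecting $v$,

$$L(u_1,\cdot)\le0\ \text{ on }[v_1',v_2],\qquad L(u_2,\cdot)\le0\ \text{ on }[v_1,v_2']. \tag{8}$$

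In this step we consider only cells of $V$ that contain $Z$. For $0<\varepsilon<(u_2-u_1)/2$, take a left cell $U_-$ of $U$ with end $u_2-\varepsilon$ and a right cell $U_+$ with end $u_1+\varepsilon$, both contained in $[u_1-\varepsilon,u_2+\varepsilon]$. By (7), for each cell $C$ of $V$ there is $u(C)\in U_-\cup U_+$ with $L(u(C),\cdot)<0$ on $C$.

Let $C$ be a left cell and $C'$ a right cell, so that $\mu(C\cup C')>0$. By (6), the points $u(C)$ and $u(C')$ cannot both lie in $U_-$, nor both in $U_+$. Hence one of them is within $\varepsilon$ of $u_1$ and the other is within $\varepsilon$ of $u_2$.

This holds for all pairs $C,C'$. So all left cells are associated with one endpoint of $U$, and all right cells with the other. One of the two possible associations occurs along a sequence $\varepsilon\to0$. After reflecting $v$ if necessary, it assigns $u_1$ to the left cells. In the limit, $L(u_1,\cdot)\le0$ on every left cell and $L(u_2,\cdot)\le0$ on every right cell. The left cells cover $[v_1',v_2)$ and the right cells cover $(v_1,v_2']$, which proves (8). In particular, $L(u_1,\cdot)\le-2q$ on $Z$.

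*Step 3: the tracks.* Since $\mu(V')>0$, there is $v^*\in V'$ with $L(u_2,v^*)>0$. By (8), $v^*<v_1$. Choose $q'>0$ and $W=[w_1,w_2]\subset(u_1,u_2)$ of positive length such that $L(\cdot,v^*)\ge q'$ on $W$. Let $U'$ be the union of a left cell of $U$ with end $w_2$ and a right cell with end $w_1$. We define $\sigma_2$ and $\tau_2$ as the identity maps of $U'$ and $V'$.

The other two tracks depend on a new parameter $\varepsilon\in(0,1/4)$. By (8) and continuity, there are $u^*\in(u_1,u_2)$ close to $u_1$ and a neighbourhood $V^\varepsilon=[v_1',v_2^\varepsilon]\subset V'$ of $V$ such that

$$L(u^*,\cdot)\le\varepsilon\ \text{ on }V^\varepsilon,\qquad L(u^*,\cdot)\le-q\ \text{ on }Z. \tag{9}$$

Note that $v^*\in V^\varepsilon$. Let $\tau_1$ be the identity of $V^\varepsilon$. Let $U^\varepsilon$ be the union of a left and a right cell of $U$, both with end $u^*$. Let $\sigma_1$ be a continuous nondecreasing map of $[0,1]$ onto $U^\varepsilon$ that equals $u^*$ on $[\varepsilon,1-\varepsilon]$.

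*Step 4: the four games.*

- *The pair $(\sigma_2,\tau_2)$.* Since $\nu(U')<0$, Lemma 1.1 gives a speed $\gamma_{22}$ for which the first player wins.
- *The pair $(\sigma_2,\tau_1)$.* Apply Lemma 1.2 to the second player, with $W$ in the role of $Z$ and $P=\{v^*\}$. Condition (a) follows from (6), applied to $V^\varepsilon$ and each of the two cells forming $U'$. Since $E,D\le1$, the second player wins for $\gamma_{21}:=q'|W|/16$.
- *The pair $(\sigma_1,\tau_2)$.* Apply Lemma 1.2 to the second player, with $[1/4,3/4]$ in the role of $Z$. For $P$ take a point $v\in V'$ with $L(u^*,v)\ge\mu(V')$. The images of $[0,3/4]$ and $[1/4,1]$ under $\sigma_1$ are cells of $U$, so (a) follows from (6). The second player wins for $\gamma_{12}:=\mu(V')/32$.
- *The pair $(\sigma_1,\tau_1)$.* Apply Lemma 1.2 to the first player, with the interval $Z$ and $P=[\varepsilon,1-\varepsilon]$. Condition (a) follows from (7), applied to $U^\varepsilon$ and $V_\pm$. By (9), condition (b) holds and $E\le3\varepsilon$, while $D=\varepsilon$. The first player wins for $\gamma_{11}:=40\varepsilon/(q|Z|)$.

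Only $\gamma_{11}$ depends on $\varepsilon$, so (5) holds for small $\varepsilon$. Finally, the ranges of $\tau_1$ and $\tau_2$ are neighbourhoods of $V$, so they satisfy $\mu>0$. □

## 3 Non-ergodicity of decoupled systems

**Theorem 3.1.** *Let $m,n\ge2$, let $l$ be continuous on $X\times Y$ with $l_-<l_+$, and let $\Lambda\subset(l_-,l_+)$ be a nonempty open interval. There exist $c\in\Lambda$, $\delta>0$, and $C^\infty$ maps $F:X\to GL_m(\mathbb R)$, $G:Y\to GL_n(\mathbb R)$ such that, for the system (2), the first player secures $c-\delta$ from a nonempty open set of states and the second player secures $c+\delta$ from another. In particular, the game is not ergodic.*

*Proof.* We may assume that the oscillation of $l$ is at most $1$ and that $\overline\Lambda\subset(l_-,l_+)$. Distances on tori are taken in the maximum norm.

*Step 1: four closed tracks.* For a positive integer $N$ let

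$$e:=(1,N,\dots,N^{m-1}),\qquad e':=(1,N,\dots,N^{n-1}).$$

By prescribing the first $m$ digits of $u$ in base $N$, one sees that the closed curve $u\mapsto ue$ passes within $1/N$ of every point of $X$. So do its translates, and the same holds in $Y$. Hence, for $N$ large, there is $\delta_0>0$ such that

$$\min_ul(x+ue,y)\le c-3\delta_0,\qquad\max_vl(x,y+ve')\ge c+3\delta_0\qquad\text{for all }x,\ y,\text{ and }c\in\Lambda. \tag{10}$$

In particular, Proposition 2.1 applies to $L(u,v):=l(ue,ve')$ and $\Lambda$. We subtract the resulting level from $l$, so that $c=0$ and $|l|\le1$.

We close the track $\sigma_ie$ by letting $u$ run from $\max\sigma_i$ to $\min\sigma_i+1$, and similarly the track $\tau_je'$. Suppose that the ranges of both $\tau_j$ satisfy $\mu>0$; the other case is symmetric. By Lemma 1.3 we can close the two tracks of the first player without changing any of the four outcomes. These tracks now cover the whole curve $u\mapsto ue$. By (10) and Lemma 1.3 we can then close the tracks of the second player as well.

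Next we rescale the four circles to length $1$. This multiplies $\gamma_{ij}$ by a factor of the form $k_i/k_j'$, so (5) is preserved. The tracks are now $\sigma_ie$ and $\tau_je'$, where $\sigma_i,\tau_j:\mathbb R\to\mathbb R$ are continuous, nondecreasing, and commute with translation by $1$. After mollifying them and taking a convex combination with the identity, with small weight on the latter, we may assume that they are smooth with positive derivatives.

*Step 2: coordinates.* Choose $\rho_0\in(0,1/2)$ so small that the four winning strategies remain winning, with uniform constants, when the tracks are translated by vectors of norm at most $\rho_0$. Take disjoint closed intervals $\Theta_1,\Theta_2\subset(0,\rho_0)$ of positive length. Take a smooth $\phi:\mathbb T\to[0,1]$ equal to $1$ on $\Theta_1$ and to $0$ on $\Theta_2$. For $\zeta\in\mathbb T^{m-2}$ and $\zeta'\in\mathbb T^{n-2}$ define

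$$\xi(\theta,p,\zeta):=\big(\phi(\theta)\sigma_1(p)+(1-\phi(\theta))\sigma_2(p)\big)e+(0,\theta,\zeta),$$

$$\eta(\theta',r,\zeta'):=\big(\phi(\theta')\tau_1(r)+(1-\phi(\theta'))\tau_2(r)\big)e'+(0,\theta',\zeta').$$

The variable $\zeta$ is absent if $m=2$, and $\zeta'$ is absent if $n=2$.

The linear map $(u,\theta,\zeta)\mapsto ue+(0,\theta,\zeta)$ is unimodular, and for each $\theta$ the coefficient of $e$ is a diffeomorphism of the circle. So $\xi$ is a diffeomorphism of $\mathbb T^m$ onto $X$. Likewise $\eta$ is a diffeomorphism onto $Y$.

We call *frozen game* the game on the tracks $\xi(\theta,\cdot,\zeta)$ and $\eta(\theta',\cdot,\zeta')$. These games have two properties.

(A) If $\theta\in\Theta_i$, $\theta'\in\Theta_j$, $|\zeta|,|\zeta'|\le\rho_0$ and $\gamma=\gamma_{ij}$, the frozen game is won by the first player when $i=j$ and by the second when $i\neq j$.

(B) There is $K\ge\max_{i,j}|\log\gamma_{ij}|$ such that every frozen game is won by the first player for $\gamma=\exp K$ and by the second for $\gamma=\exp(-K)$.

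Property (B) follows from (10), uniform continuity, and Lemma 1.1. There are $\delta>0$ and $C$ such that, in all the games of (A) and (B), the winner secures $-3\delta$ or $3\delta$, respectively, with the constant $C$.

*Step 3: the speeds.* For small $\varepsilon>0$ let $A_1:=[\varepsilon,\frac12-\varepsilon]$ and $A_2:=A_1+\frac12$. We compose the first argument of $\xi$ and of $\eta$ with a diffeomorphism of $\mathbb T$ that maps each $A_i$ into $\Theta_i$. This only relabels the frozen games. Hence (A) holds with $A_i$ in place of $\Theta_i$, and $K,\delta,C$ are unchanged.

Take an irrational $\omega$ with $|\omega-\frac12|<\varepsilon$, and define two step functions on $\mathbb T$:

$$S_1(\theta):=\begin{cases}\log\gamma_{ii}&\text{if }\theta\in A_i,\\ K&\text{otherwise,}\end{cases}\qquad S_2(\theta):=\begin{cases}\log\gamma_{ij}&\text{if }\theta\in A_i,\ \theta+\omega\in A_j,\ i\ne j,\\-K&\text{otherwise.}\end{cases}$$

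As $\varepsilon\to0$,

$$\int_{\mathbb T}(S_2-S_1)\,d\theta\ \longrightarrow\ \frac12\log\frac{\gamma_{12}\gamma_{21}}{\gamma_{11}\gamma_{22}},$$

which is positive by (5). Fix $\varepsilon$ for which the integral is positive. There are real trigonometric polynomials $Q_1\ge S_1$ and $Q_2\le S_2$ such that

$$4k:=\int_{\mathbb T}(Q_2-Q_1)\,d\theta>0.$$

Since $\omega$ is irrational, the cohomological equation

$$\psi(\theta)-\psi(\theta+\omega)=Q_2(\theta)-Q_1(\theta)-4k$$

can be solved, term by term, by a real trigonometric polynomial $\psi$. Put $s_A:=\exp(\psi+Q_1+2k)$ and $s_B:=\exp\psi$. Then, for all $\theta$,

$$\log\frac{s_A(\theta)}{s_B(\theta)}\ge S_1(\theta)+2k,\qquad\log\frac{s_A(\theta)}{s_B(\theta+\omega)}\le S_2(\theta)-2k. \tag{11}$$

Choose a smooth $\chi_A:\mathbb T^{m-2}\to(0,1]$ with $\chi_A(0)=1$ and $\chi_A(\zeta)\le\exp(-2K)$ for $|\zeta|\ge\rho_0$. If $m=2$, let $\chi_A=1$. Choose $\chi_B$ on $\mathbb T^{n-2}$ in the same way.

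Consider the frozen game with parameters $(\theta,0)$ and $(\theta,\zeta')$, in which the two players have the maximal speeds

$$\exp(-k)\,s_A(\theta)\qquad\text{and}\qquad\exp(k)\,s_B(\theta)\chi_B(\zeta').$$

By (11), the logarithm of their ratio is at least $S_1(\theta)$. It is at least $K$ when $|\zeta'|\ge\rho_0$. By (A) or (B), the first player secures $-3\delta$. The speeds are bounded away from zero, so the constants remain uniform after rescaling time. Hence, for all large $T_0$, he can ensure

$$\int_0^{T_0}l\,dt\le-2\delta T_0 \tag{12}$$

for all $\theta,\zeta'$ and all initial positions.

Similarly, consider the frozen game with parameters $(\theta,\zeta)$ and $(\theta+\omega,0)$, and with speeds

$$\exp(k)\,s_A(\theta)\chi_A(\zeta)\qquad\text{and}\qquad\exp(-k)\,s_B(\theta+\omega).$$

The logarithm of their ratio is at most $S_2(\theta)$, and at most $-K$ when $|\zeta|\ge\rho_0$. So the second player can ensure $\int_0^{T_0}l\,dt\ge2\delta T_0$ for all large $T_0$, again uniformly. We fix one $T_0$ that serves both players.

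*Step 4: the system.* For small $\kappa>0$ we define, in the coordinates $\xi$ and $\eta$,

$$\begin{aligned}\dot\theta&=\kappa a_1,&\dot p&=s_A(\theta)\chi_A(\zeta)\,a_2,&\dot\zeta&=\kappa(a_3,\dots,a_m),\\ \dot\theta'&=\kappa b_1,&\dot r&=s_B(\theta')\chi_B(\zeta')\,b_2,&\dot\zeta'&=\kappa(b_3,\dots,b_n).\end{aligned}$$

This system has the form (2), with

$$F\circ\xi=D\xi\cdot\operatorname{diag}(\kappa,\,s_A\chi_A,\,\kappa,\dots,\kappa)$$

and the analogous formula for $G$.

Let the initial state lie in the open set

$$O_1:=\{|\theta-\theta'|<\kappa,\ |\zeta|<\kappa\}.$$

The first player chooses $a_1=b_1$ and $a_3=\dots=a_m=0$, so the state remains in $O_1$. To define $a_2$, divide time into periods of length $T_0$. Let $(\theta_0,\zeta_0')$ be the value of $(\theta',\zeta')$ at the beginning of a period. During the period, $(\theta,\zeta)$ stays within $\kappa(T_0+1)$ of $(\theta_0,0)$, and $(\theta',\zeta')$ stays within the same distance of $(\theta_0,\zeta_0')$.

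For $\kappa$ small, uniformly over all periods, the maximal speeds of $p$ and $r$ therefore differ from $s_A(\theta_0)$ and $s_B(\theta_0)\chi_B(\zeta_0')$ by factors between $\exp(-k)$ and $\exp(k)$. Also, the running cost differs from the frozen one by at most $\delta$.

Thus the trajectory $r(\cdot)$ is admissible in the frozen game of (12). The first player can reproduce exactly the response $p(\cdot)$ prescribed by his frozen strategy, with a control $|a_2|\le1$. Each period then costs at most $-\delta T_0$, so he secures $-\delta$ from $O_1$.

In the same way the second player, choosing $b_1=a_1$ and $b_3=\dots=b_n=0$, secures $\delta$ from

$$O_2:=\{|\theta'-\theta-\omega|<\kappa,\ |\zeta'|<\kappa\}.\qquad\square$$

*Remark 3.1.* The proof gives no lower bound on $\delta$ in terms of $l_+-l_-$. It needs one slow and one fast variable for each player, and it uses the product structure of the cube to move them independently. We do not know whether the theorem holds when $m=1$ or $n=1$, or when the cubes in (2) are replaced by Euclidean balls.

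## 4 Non-ergodicity of coupled systems

In the system (3) each player can be given a region of $X\times Y$ where he is much faster than the other. The problem then becomes topological.

**Lemma 4.1.** *Let $\Omega\subset X\times Y$ be open. Suppose that every section $\Omega_y:=\{x:(x,y)\in\Omega\}$ is connected and contains a point where $l(\cdot,y)<c$. Then there are $K$ and a nonempty open set from which the first player secures $c$, for every system (3) with $g\ge K$ and $h\le1$ on $\Omega$.*

*Proof.* By compactness there are $\delta>0$, finitely many points $x_i$, and nonempty open sets $Y_i$ covering $Y$, such that

$$\{x_i\}\times\overline{Y_i}\subset\Omega\cap\{l\le c-\delta\}.$$

If $y\in\overline{Y_i}\cap\overline{Y_j}$, then $x_i$ and $x_j$ are joined by a polygonal path in $\Omega_y$. This path also lies in all nearby sections. By compactness again, there are $\rho,M>0$ with two properties:

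- the path can always be chosen of length at most $M$ and contained in $\Omega_{y'}$ for all $|y'-y|\le\rho$;
- every closed ball of radius $\rho$ in $Y$ lies in some $Y_j$.

Let $K\ge\max\{1,M/\rho\}$, and suppose that the state is $(x_i,y)$ with $y\in Y_i$. The first player picks $j$ with $\overline B(y,\rho)\subset Y_j$. He follows the path to $x_j$ at speed $K$ and waits there until time $\rho$.

As long as the state is in $\Omega$, the opponent has speed at most $1$. So the state stays in a compact subset of $\Omega$ up to time $\rho$, and it ends in $\{x_j\}\times Y_j$, where the procedure can be repeated. The period costs at most $(c-\delta)\rho+(M/K)\operatorname{osc}l$, which is at most $c\rho$ for large $K$.

Finally, from a small neighbourhood of a point of $\{x_1\}\times Y_1$, he reaches this set in bounded time by moving straight to $x_1$. □

**Theorem 4.1.** *Let $m,n\ge1$, let $l$ be continuous on $X\times Y$, and let $0<\varepsilon<(l_+-l_-)/4$. There are positive $C^\infty$ functions $g,h$ and levels $c_1<c_2$, with*

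$$c_2-c_1=\begin{cases}l_+-l_--2\varepsilon&\text{if }m+n\ge3,\\[2pt] \tfrac12(l_+-l_-)-2\varepsilon&\text{if }m=n=1,\end{cases}$$

*such that, for the system (3), the first player secures $c_1$ from a nonempty open set and the second secures $c_2$ from another. The same holds for all Lipschitz functions sufficiently close to $g,h$ in the uniform norm.*

*Proof.* It is enough to find open sets $\Omega_1,\Omega_2$ with disjoint closures, such that $\Omega_1$ satisfies the hypothesis of Lemma 4.1 at the level $c_1$ and $\Omega_2$ satisfies the symmetric hypothesis at the level $c_2$. We can then take $(g,h)=(2K,\frac12)$ on $\Omega_1$ and $(g,h)=(\frac12,2K)$ on $\Omega_2$, with $K$ large.

*The case $m+n\ge3$.* By symmetry, assume $m\ge2$. Let $\Theta(x,y)$ be the distance from $x_2-Nx_1-y_1$ to $\mathbb Z$, where the subscripts now denote coordinates. Set

$$\Omega_1:=\{\Theta<1/N\},\qquad\Omega_2:=\{\Theta>2/N\}.$$

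Let $N$ be large. In the coordinates $(x_1,x_2-Nx_1,x_3,\dots)$, the section of $\Omega_1$ at a fixed $y$ is the product of an arc and a torus, so it is connected. It can be reached from any $x$ by changing $x_1$ by at most $1/N$. The section of $\Omega_2$ at a fixed $x$ is also connected, and it can be reached from any $y$ by changing $y_1$ by at most $3/N$. By uniform continuity we can take $c_1=l_-+\varepsilon$ and $c_2=l_+-\varepsilon$.

*The case $m=n=1$.* Let $c:=(l_-+l_+)/2$. Choose $N$ such that $l$ varies by less than $\varepsilon$ when one of its variables moves by at most $1/N$. Call $(i,j)\in\mathbb Z^2$ *low* if $l(i/N,j/N)\le c$, and *high* otherwise.

Consider the walk that goes from a low point $(i,j)$ to $(i,j+1)$, and from a high point to $(i+1,j)$. It is eventually periodic modulo $N$. Extending its periodic part gives a doubly infinite walk that is invariant under a translation $(kN,k'N)\neq(0,0)$, with integers $k,k'\ge0$. We treat the case $k\le k'$. In the other case one argues in the same way with the high points and the players exchanged.

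Let $f(j)$ be the abscissa at which the walk leaves the row $j$. Then $f$ is nondecreasing, $(f(j),j)$ is low, and $f(j+k'N)=f(j)+kN$. Put

$$\tilde f(j):=\min_{s=0,1,2,\dots}\{f(j-sN)+sN\}.$$

The minimum exists, because replacing $s$ by $s+k'$ adds $(k'-k)N\ge0$. The function $\tilde f$ is nondecreasing, $(\tilde f(j),j)$ is low, and $\tilde f(N)\le\tilde f(0)+N$.

Define $\varphi(y):=\tilde f(\lfloor Ny\rfloor)/N$ on $[0,1)$, and extend it by $\varphi(y+1)=\varphi(y)+1$. Then $\varphi$ is nondecreasing, and $l(\varphi(y),y)<c+\varepsilon$ for all $y$.

Fill the jumps of the graph $x=\varphi(y)$ with horizontal segments. The result is a monotone staircase in the plane, invariant under translation by $(1,1)$. Let $\Gamma$ be its image in $\mathbb T^2$.

The section of $\Gamma$ at a fixed $x$ is either a point or an arc on which $l\le c+\varepsilon<l_+-\varepsilon$. Hence it does not contain the nonempty open set $\{y:l(x,y)>l_+-\varepsilon\}$. By compactness there is $\rho>0$ such that, for each $x$, some $y$ satisfies both $l(x,y)>l_+-\varepsilon$ and $\operatorname{dist}((x,y),\Gamma)>2\rho$. Here the distance is taken in the maximum norm. Set

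$$\Omega_1:=\{\operatorname{dist}(\cdot,\Gamma)<\rho\},\qquad\Omega_2:=\{\operatorname{dist}(\cdot,\Gamma)>2\rho\}.$$

In the plane, the points within a given distance of a monotone staircase meet each horizontal or vertical line in an interval. By the invariance under $(1,1)$, each corresponding section in $\mathbb T^2$ is the image of a single interval. Therefore the sections of $\Omega_1$ and $\Omega_2$ are connected. We can take $c_1=c+\varepsilon$ and $c_2=l_+-\varepsilon$. □

For $m+n\ge3$ the theorem is optimal for every cost, by (4). The next example shows that the factor $\frac12$ cannot be increased when $m=n=1$.

**Proposition 4.1.** *There is $l\in C^\infty(\mathbb T^2)$, with $l_-=-1$ and $l_+=1$, that has the following property. For every system (3), if the first player secures $c_1$ from some state and the second secures $c_2$ from some state, then $c_2-c_1\le1$.*

*Proof.* For $k=0,1,2$ let $B_k\subset\mathbb T$ be the open arc of length $1/6$ centred at $k/3$. Let $I_0,I_1,I_2$ be the three complementary closed arcs. In each $I_j$ mark three points $s_{j0}<s_{j1}<s_{j2}$. Put

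$$H:=\bigcup_{j,k}(\mathbb T\setminus B_k)\times\{s_{jk}\},$$

and let $H'$ be the image of $H$ under $(x,y)\mapsto(y,x)$.

No horizontal circle is contained in the closed set $H$. By compactness, some finite union $K_-$ of closed vertical segments avoids $H$ and meets every horizontal circle. We can take these segments shorter than $1/6$ and with distinct abscissae. Then no vertical circle is contained in $K_-\cup H'$. So some compact set $K_+$ avoids $K_-\cup H'$ and meets every vertical circle.

Choose smooth functions $f_\pm$ with values in $[0,1]$ and disjoint supports, such that $f_\pm=1$ on $K_\pm$, $f_-=0$ on $H$, and $f_+=0$ on $H'$. Let $l:=f_+-f_-$. Then $l_\pm=\pm1$, $l\ge0$ on $H$, and $l\le0$ on $H'$.

By (4), $c_1\ge-1$ and $c_2\le1$. So it is enough to exclude $c_1<0<c_2$. Assume these inequalities, and fix $j$.

Against the strategy of the first player, let the second play $b=1$ until $y=s_{j0}$, and then $b=0$. The point $x$ must enter $B_0$, since otherwise the running cost would stay nonnegative forever. The second player then moves up to $s_{j1}$ and waits until $x\in B_1$, and finally does the same with $s_{j2}$ and $B_2$. This produces a path in $\mathbb T\times I_j$ whose abscissa visits all three arcs $B_k$. Such a path crosses at least two of the three squares $I_i\times I_j$ from one vertical side to the other.

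Thus at least six of the nine squares are crossed horizontally by trajectories generated by the first player's strategy. Symmetrically, at least six are crossed vertically by trajectories generated by the second player's strategy. Some square is crossed in both ways, so two of these trajectories share a state.

From that state the first player secures $c_1$ and the second secures $c_2$, each by continuing his own strategy. At that state, then,

$$c_2\le\liminf_{T\to\infty} w/T\le\limsup_{T\to\infty} w/T\le c_1,$$

a contradiction. □

Together with the criterion of Alvarez and Bardi, the two theorems give the following characterization.

**Corollary 4.1.** *Let $m,n\ge1$ and let $l$ be continuous on $\mathbb T^m\times\mathbb T^n$. The following are equivalent.*

(i) *The cost $l$ has a saddle point.*

(ii) *The game is ergodic for every system (1) that satisfies the assumptions on the dynamics in [1, Proposition 2.2].*

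(iii) *The game is ergodic for every system (3) with $g,h$ smooth and positive.*

*If $m,n\ge2$, they are also equivalent to the following.*

(iv) *The game is ergodic for every decoupled system (2) with $F,G$ smooth and invertible.*

*Proof.* The implication from (i) to (ii) is [1, Proposition 2.2]. Statement (ii) contains (iii) and (iv), as noted in Section 1. If (i) fails, then (iii) fails by Theorem 4.1 and, for $m,n\ge2$, (iv) fails by Theorem 3.1. □
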